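# Implicit schemes and the query complexity of inconsistent equilibrium problems and variational inclusions in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $V_1,\dots,V_m$ be firmly nonexpansive mappings of $\mathbb R^d$, for example the scaled residuals of an equilibrium problem and a variational inclusion. Schemes for variational inequalities over their common zeros assume that a common zero exists. We assume only that some point of the unit ball has residual at most $\delta\in(0,1]$, and we seek a point with residual at most $\delta+\zeta$. This problem is nonconvex.

Fix $d\ge1$ and $m\ge2$, and count only evaluations of the mappings. For $0<\zeta\le\delta$, we prove that the optimal number of evaluations is, up to a factor $O(\log(2/\zeta))$,

$$
(\sqrt\delta/\zeta)^{d-1}\ \text{ for the largest residual},\qquad (\delta/\zeta)(\sqrt\delta/\zeta)^{d-1}\ \text{ for the least-squares residual}.
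$$

For $\delta\le\zeta\le\sqrt\delta$, both numbers are $(\sqrt\delta/\zeta)^{d-1}$, up to the same factor and an arbitrarily small increase of the exponent. Our schemes are deterministic, and the lower bounds hold for randomized algorithms. The main tool extends the Dudley–Bronshtein–Ivanov approximation of convex bodies to the nonconvex sets of approximate zeros of a firmly nonexpansive mapping.

**MSC:** 47H05; 47J25; 65Y20; 90C26

**Keywords:** equilibrium problem; variational inclusion; inconsistent system; implicit scheme; query complexity

## 1 Introduction

Yao, Kang, Cho and Liou [1] studied the following variational inequality. Find $x^*\in\Omega$ such that

$$
\langle (F-\gamma f)x^*,x-x^*\rangle\ge0,\quad\forall x\in\Omega. \tag{B}
$$

Here $\Omega$ is the set of common solutions of an equilibrium problem and a variational inclusion. With $T$ the composite of the two forward–backward mappings, they solve (B) by the implicit scheme

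$$
x_t=[I-t(F-\gamma f)]Tx_t \tag{1.1}
$$

and by an explicit counterpart. They assume that $\Omega\ne\emptyset$. An arbitrarily small change in either problem can destroy this property. One then wants the point that comes closest to solving both problems.

The two problems can be written as equations $V_1x=0$ and $V_2x=0$ with firmly nonexpansive $V_i$. For $m$ such equations, put

$$
r_\infty(x)=\max_i\|V_ix\|,\qquad r_2(x)=\Big(\sum_i\|V_ix\|^2\Big)^{1/2}.
$$

Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. For $p\in\{2,\infty\}$, we consider the following problem.

$$
\text{Given that }\min_{\mathbb B}r_p\le\delta,\ \text{ find }x\in\mathbb R^d\text{ with }r_p(x)\le\delta+\zeta. \tag{P}
$$

When the $V_i$ are residuals of metric projections, $r_p$ is convex, and there is a large literature; see [2]. In general $r_p$ is not convex. Combettes and Woodstock [3], whose setting is closest to ours, replace the inconsistent system by a variational inequality, which need not minimize $r_p$. Complexity is well understood for a single mapping that has a fixed point [4, 5]. For (P), the only general bound we know of is the $O(\zeta^{-d})$ evaluations of a grid search.

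We prove the following bounds on the number of evaluations, for $0<\delta\le1$ and fixed $d\ge1$, $m\ge2$. Constants depending on $d,m,\varepsilon$ are omitted, and $\varepsilon\in(0,1)$ is arbitrary.

| Range | Residual | Lower bound | Upper bound |
|---|---|---|---|
| $\zeta\le\delta$ | $r_\infty$ | $(\sqrt\delta/\zeta)^{d-1}$ | $(\sqrt\delta/\zeta)^{d-1}\log(2/\zeta)$ |
| $\zeta\le\delta$ | $r_2$ | $(\delta/\zeta)(\sqrt\delta/\zeta)^{d-1}$ | $(\delta/\zeta)(\sqrt\delta/\zeta)^{d-1}\log(2/\zeta)$ |
| $\delta\le\zeta\le\sqrt\delta$ | both | $(\sqrt\delta/\zeta)^{d-1}$ | $(\sqrt\delta/\zeta)^{d-1+\varepsilon}\log(2/\zeta)$ |

Thus, for fixed $\delta$ and $\zeta\to0$, least squares is as hard as general Lipschitz minimization, while the largest residual is easier by one full dimension.

Our first scheme applies a form of (1.1) to each equation separately, with constant mappings $f$ whose values lie on a sphere. It recovers the whole set $\{x\in\mathbb B:\|Vx\|\le\delta\}$ up to an error $\zeta$ in the level. Any given lower semicontinuous selection criterion can then be minimized over the approximate common solutions without further evaluations. Our second scheme, for $\zeta\ge\delta$, uses a rigidity property: monotone mappings whose sum varies little are nearly affine, unless the region considered is thin.

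Several ingredients are borrowed. Placing a net on an enclosing sphere is the device of Dudley [6] and of Bronshtein and Ivanov [7] for convex bodies. Choosing a regularization parameter by the size of the residual is Morozov's principle [8]. We also use Minty's coordinates [9], the centre of gravity method [10, 11], a discrete form of Korn's inequality, and the hidden-bump method for lower bounds [12].

## 2 Preliminaries

Throughout, $H=\mathbb R^d$. A mapping $V:H\to H$ is *firmly nonexpansive* if

$$
\|Vx-Vy\|^2\le\langle Vx-Vy,x-y\rangle,\quad\forall x,y\in H. \tag{2.1}
$$

The metric projection $\Pi$ onto $\mathbb B$ is an example.

The two problems of [1] are

$$
\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Bx,y-x\rangle\ge0\quad\forall y\in H,\qquad\text{and}\qquad 0\in Ax+Rx.
$$

Here $\Theta$ is a monotone bifunction satisfying (H1)–(H5) of [1], $\varphi$ is convex, and $R$ is maximal monotone. The mappings $A$ and $B$ are $\alpha$- and $\beta$-inverse strongly monotone. Let $S_\mu$ be the resolvent of $(\Theta,\varphi)$ and let $J_{R,\lambda}=(I+\lambda R)^{-1}$. For $0<\mu<2\beta$ and $0<\lambda<2\alpha$, the mappings

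$$
V_1=\Big(1-\frac{\mu}{4\beta}\Big)\big(I-S_\mu(I-\mu B)\big),\qquad V_2=\Big(1-\frac{\lambda}{4\alpha}\Big)\big(I-J_{R,\lambda}(I-\lambda A)\big) \tag{2.2}
$$

are firmly nonexpansive [3, Example 3.16]. Their zeros are the solutions of the two problems. When $A=B=0$, we take both scalar factors to be $1$.

A *$\rho$-net* of a set is a subset within distance $\rho$ of each of its points. For $0<\rho\le1$, the ball $\mathbb B$ has a $\rho$-net of at most $(3/\rho)^d$ points, and its boundary has one of at most $C_d\rho^{-(d-1)}$ points.

Let $K_0$ be a closed ball and $\Phi:K_0\to H$ any mapping. The *centre of gravity method* takes $x_j$ to be the centroid of $K_j$ and puts

$$
K_{j+1}=\{y\in K_j:\langle\Phi x_j,y-x_j\rangle\le0\}.
$$

It stops early if $\Phi x_j=0$.

**Lemma 2.1** *Let $K_0$ have radius $D$, let $0<\tau\le2D$, and run $n>3d\log(2D/\tau)$ steps. For every $x\in K_0$, some evaluated point $x_j$ satisfies*

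$$
\langle\Phi x_j,x_j-x\rangle\le\tau\|\Phi x_j\|.
$$

*Proof* Otherwise the method does not stop early, and $K_n$ contains $x+\frac{\tau}{2D}(K_0-x)$. By Grünbaum's theorem [10], a cut through the centroid of a convex body retains at most the fraction $1-1/e<e^{-1/3}$ of its volume. Hence $(\tau/2D)^d\le e^{-n/3}$, a contradiction. □

**Lemma 2.2** *Let $Y\subset H$ be finite, $\xi_0\in Y$ and $\omega>0$. At least one of the following holds.*

(i) *There is a unit vector $u$ with $|\langle u,\xi-\xi_0\rangle|\le\sqrt d\,\omega$ for all $\xi\in Y$.*

(ii) *There are $\xi_1,\dots,\xi_d\in Y$ such that the matrix $X$ with columns $\xi_j-\xi_0$ is invertible and $\|X^{-1}\|\le1/\omega$.*

*Proof* Choose the columns to maximize $|\det X|$. If the maximum is zero, then $Y$ lies in a hyperplane and (i) holds. Otherwise Cramer's rule gives $\xi-\xi_0=X\theta$ with $\|\theta\|_\infty\le1$ for each $\xi\in Y$. If (ii) fails, some unit vector has $\|X^Tu\|<\omega$, which gives (i). □

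**Lemma 2.3** *Let $0<\omega\le1$, and let the pairs $(\xi_j,\chi_j)\in H\times H$, $0\le j\le d+1$, satisfy*

$$
0\le\langle\chi_j-\chi_l,\xi_j-\xi_l\rangle\le4,\quad\forall j,l.
$$

*Assume that $\xi_0,\dots,\xi_d$ are as in Lemma 2.2(ii) and $\|\xi_{d+1}-\xi_0\|\le4$. If $L$ is the affine mapping with $L\xi_j=\chi_j$ for $0\le j\le d$, then*

$$
\|\chi_{d+1}-L\xi_{d+1}\|\le40d/\omega^2.
$$

*Proof* Translate so that $\xi_0=\chi_0=0$. The numbers

$$
s_{jl}=\langle\chi_j,\xi_l\rangle+\langle\chi_l,\xi_j\rangle=\langle\chi_j,\xi_j\rangle+\langle\chi_l,\xi_l\rangle-\langle\chi_j-\chi_l,\xi_j-\xi_l\rangle
$$

satisfy $|s_{jl}|\le8$. Write $\xi_{d+1}=\sum_{j=1}^d\theta_j\xi_j$, so that $\|\theta\|_1\le4\sqrt d/\omega$. Put $h=\chi_{d+1}-\sum_j\theta_j\chi_j$. For $1\le l\le d$,

$$
|\langle h,\xi_l\rangle|=\Big|s_{d+1,l}-\sum_j\theta_js_{jl}\Big|\le40\sqrt d/\omega.
$$

Thus $\|X^Th\|\le40d/\omega$, and the claim follows. □

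## 3 Main results

We work under the following conditions.

**Condition 3.1** The integers $d\ge1$ and $m\ge2$ are fixed, and $V_1,\dots,V_m:H\to H$ are firmly nonexpansive.

**Condition 3.2** An algorithm knows $\delta$ and $\zeta$, and learns about the mappings only through *queries*. A query evaluates one $V_i$ at one point of $H$. All other computation is free. The returned point counts as a query.

Let $N_p(\delta,\zeta)$ be the least query budget with which a randomized algorithm solves (P), with probability at least $2/3$, for every system satisfying $\min_{\mathbb B}r_p\le\delta$. A ball of radius $D$ reduces to $\mathbb B$ on replacing $V_i$ by $V_i(D\,\cdot)/D$.

Our first scheme concerns a single firmly nonexpansive mapping $V$.

**Algorithm 3.3** Given $\delta\ge0$ and $0<\zeta\le1$, put

$$
\eta=\zeta/2,\qquad\sigma=\delta+\eta,\qquad\rho=\eta/\sqrt\sigma,\qquad\tau=\frac{\eta^2}{4(1+\sigma)}.
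$$

Take a $\rho$-net of the sphere $\{\|z\|=2\}$. For each point $z$ of the net, run $\lfloor3d\log(2/\tau)\rfloor+1$ steps of the centre of gravity method on $\mathbb B$ with

$$
\Phi_zx=Vx-\sigma\Pi(z-x). \tag{3.1}
$$

Let $\{x_j\}$ be all the queried points. Call $a\in H$ *admissible at $x$* if

$$
\|a-Vx_j\|^2\le\langle a-Vx_j,x-x_j\rangle,\quad\forall j. \tag{3.2}
$$

Let $\nu(x)$ be the least norm of a vector admissible at $x$. Return the set

$$
\widehat\Omega=\{x\in\mathbb B:\nu(x)\le\delta\}.
$$

**Remark 3.4** The vector $Vx$ is admissible at $x$, so $\nu(x)\le\|Vx\|$. Computing $\nu(x)$ is a convex program in the recorded data. The set $\widehat\Omega$ is compact, since it is a projection of a compact set of pairs $(x,a)$.

With $T=I-V$, a zero of (3.1) in $\mathbb B$ satisfies

$$
x=(1-t)Tx+tz,\qquad\|x-Tx\|=\sigma,
$$

for some $t\in(0,1)$. This is (1.1) with $F=I$ and $\gamma f\equiv z$, where $t$ is selected by the size of the residual. We will not need such a zero to exist.

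**Theorem 3.5** *Let $V$ be firmly nonexpansive, $\delta\ge0$ and $0<\zeta\le1$. Algorithm 3.3 makes at most*

$$
C_d\Big(\frac{\sqrt{\delta+\zeta}}{\zeta}\Big)^{d-1}\log\frac{2+\delta}{\zeta} \tag{3.3}
$$

*queries, and*

$$
\{x\in\mathbb B:\|Vx\|\le\delta\}\subset\widehat\Omega\subset\{x\in\mathbb B:\|Vx\|\le\delta+\zeta\}. \tag{3.4}
$$

*The inclusions remain true if further queried points are added to (3.2).*

*Proof* The count follows from the size of the net. The first inclusion follows from Remark 3.4.

Suppose that the second inclusion fails at $x\in\mathbb B$. Then there are two vectors $a$ and $a'$, both admissible at $x$, with

$$
\|a\|\le\sigma-\eta,\qquad\|a'\|\ge\sigma+\eta.
$$

Choose $\theta\in(0,1)$ so that $\bar a=(1-\theta)a+\theta a'$ has norm $\sigma$. Then

$$
\theta(1-\theta)\|a-a'\|^2=\|\bar a-a\|\,\|a'-\bar a\|\ge\eta^2.
$$

Taking the corresponding convex combination of the two inequalities (3.2), we obtain

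$$
\|\bar a-Vx_j\|^2+\eta^2\le\langle\bar a-Vx_j,x-x_j\rangle,\quad\forall j. \tag{3.5}
$$

The ray from $x$ in the direction $\bar a$ meets the sphere of radius $2$ at a point $\bar z$. Since $\|\bar z-x\|\ge1$, we have

$$
\bar a=\sigma\Pi(\bar z-x).
$$

Choose $z$ in the net with $\|z-\bar z\|\le\rho$. Let $x_j$ be any point queried in the run for $z$, and put $b_j=\sigma\Pi(z-x_j)$. Firm nonexpansiveness of $\Pi$ gives

$$
\sigma^{-1}\|\bar a-b_j\|^2\le\langle\bar a-b_j,(\bar z-z)-(x-x_j)\rangle.
$$

Therefore

$$
\langle\bar a-b_j,x-x_j\rangle\le\rho\|\bar a-b_j\|-\sigma^{-1}\|\bar a-b_j\|^2\le\frac{\sigma\rho^2}{4}=\frac{\eta^2}{4}. \tag{3.6}
$$

Subtracting (3.6) from (3.5) yields

$$
\langle\Phi_zx_j,x_j-x\rangle\ge\tfrac34\eta^2.
$$

Also, (3.5) gives $\|\bar a-Vx_j\|\le\|x-x_j\|\le2$. Hence $\|\Phi_zx_j\|\le2+2\sigma$, and $\tau\|\Phi_zx_j\|\le\eta^2/2$. These bounds hold at every point of the run for $z$, contradicting Lemma 2.1.

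Additional data only shrink the admissible sets, which still contain $Vx$. This proves the last assertion. □

**Remark 3.6** Apply Algorithm 3.3 to each $V_i$ and intersect the resulting sets. If the intersection is empty, we have certified that $\min_{\mathbb B}r_\infty>\delta$. Otherwise, for any lower semicontinuous $g:\mathbb B\to\mathbb R$, a minimizer $x$ of $g$ on the intersection satisfies

$$
r_\infty(x)\le\delta+\zeta,\qquad g(x)\le\inf\{g(y):y\in\mathbb B,\ r_\infty(y)\le\delta\}.
$$

The cost is $m$ times (3.3), and the same data serve every $g$. When $F-\gamma f=\nabla g$, this is the counterpart of (B) over the approximate common solutions.

**Theorem 3.7** *Let $0<\zeta\le\delta\le1$. There is $C=C(d,m)$ such that*

$$
N_\infty(\delta,\zeta)\le C\Big(\frac{\sqrt\delta}{\zeta}\Big)^{d-1}\log\frac2\zeta,\qquad N_2(\delta,\zeta)\le C\,\frac\delta\zeta\Big(\frac{\sqrt\delta}{\zeta}\Big)^{d-1}\log\frac2\zeta.
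$$

*Both bounds are attained by deterministic algorithms that return a point of $\mathbb B$.*

*Proof* The first bound follows from Remark 3.6.

For the second, put $\zeta'=\zeta/(2\sqrt m)$. Apply Algorithm 3.3 to each $V_i$, with accuracy $\zeta'$, at every level $l\zeta'$ with $0\le l\le\lceil\delta/\zeta'\rceil$. By (3.3), the total cost is as claimed.

Define $\nu_i$ from all the data for $V_i$. Since $\nu_i\le\|V_i(\cdot)\|$, we can choose $x\in\mathbb B$ with $\sum_i\nu_i(x)^2\le\delta^2$. Applying (3.4) at the level with $l=\lceil\nu_i(x)/\zeta'\rceil$ gives

$$
\|V_ix\|\le\nu_i(x)+2\zeta'.
$$

Hence $r_2(x)\le\delta+2\sqrt m\,\zeta'=\delta+\zeta$. □

Next, suppose that $\delta\le\zeta\le\sqrt\delta$. The count (3.3) is now of order $\zeta^{-(d-1)/2}\log(2/\zeta)$. We can do better by treating the equations together.

Fix $\varepsilon\in(0,1)$. Choose $C_0=C_0(d)\ge2$ so that, for every $q\ge1$, the product of a $(d-1)$-dimensional ball of radius $q$ and an interval of length $10$ can be covered by at most $C_0q^{d-1}$ unit balls. Put

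$$
q=C_0^{1/\varepsilon},\qquad\omega=\frac1{(\sqrt d+2)q^2},\qquad\kappa=\frac{\omega^3}{410\,d\,m^{3/2}}.
$$

These constants depend only on $d,m,\varepsilon$. Put also

$$
b=2m\kappa\delta,\qquad\Delta=41db/\omega^2,\qquad E_k=2bq^{-2k}.
$$

Let $K\ge0$ be the least integer with $4E_K\le\zeta^2/m$.

Write $U=\sum_iV_i$. A *cell of depth $k$* is a pair $(P,w)$, where $w\in H$ and $P$ is an invertible matrix with $\|P\|\le b$ and $\|P^{-1}\|\le q^k/b$. Its coordinates are

$$
\xi(x)=P^Tx/E_k,\qquad\pi(x)=P^{-1}Ux,\qquad Z(x)=\xi(x)+\pi(x).
$$

**Algorithm 3.8** For each tuple $(v_1,\dots,v_m)$ of points from a $\kappa\delta$-net of $\delta\mathbb B$, grow a tree of cells from the root $(bI,\,b^{-1}\sum_iv_i)$ of depth $0$. Process a cell $(P,w)$ of depth $k$ as follows.

1. For each $w'$ in an $\omega$-net of $w+\mathbb B$, run $n$ steps of the centre of gravity method on $5\mathbb B$ with $\Phi=P(Z-w')$. The number $n$ is fixed in the proof below. Keep a queried point with $\|Z(x)-w'\|\le\omega$, and call it a *probe*. If some run gives no probe, or if $k=K$, the cell has no children.

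2. Fix a probe $x_0$, and apply Lemma 2.2 to the $\xi$-coordinates of the probes, with $\xi_0=\xi(x_0)$.
   - In case (i), take the vector $u$ and put $c=\langle u,\xi_0\rangle$.
   - In case (ii), let $x_1,\dots,x_d$ be the selected probes. Let $L_i$ be the affine mapping with $L_i\xi(x_j)=V_ix_j$ for $0\le j\le d$. If every $L_i$ has linear part of norm at most $\Delta/\omega$, the cell has no children. Otherwise choose $i$ for which this norm $s$ exceeds $\Delta/\omega$. A pair of leading singular vectors gives unit vectors $u,u'$ and a number $c$ such that
   $$
   \langle u',L_i\xi-v_i\rangle=s(\langle u,\xi\rangle-c),\quad\forall\xi\in H. \tag{3.7}
   $$

3. Put $Q=I-uu^T$ and $P'=P(uu^T+q^{-1}Q)$. Cover the cylinder
   $$
   \big\{y:\|Q(y-qw)\|\le q,\ \ |\langle u,y\rangle-q^2c-\langle u,\pi(x_0)\rangle|\le5\big\} \tag{3.8}
   $$
   by at most $C_0q^{d-1}$ unit balls. The children are the pairs $(P',w'')$, where $w''$ runs over their centres. They are cells of depth $k+1$.

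Return the queried point with the smallest value of $r_p$.

**Theorem 3.9** *Let $0<\delta\le1$, $\delta\le\zeta\le\sqrt\delta$, $p\in\{2,\infty\}$ and $\varepsilon\in(0,1)$. Algorithm 3.8 solves (P), and*

$$
N_p(\delta,\zeta)\le C(d,m,\varepsilon)\Big(\frac{\sqrt\delta}{\zeta}\Big)^{d-1+\varepsilon}\log\frac2\zeta.
$$

*Proof* Fix $x^*\in\mathbb B$ with $r_p(x^*)\le\delta$. It suffices to query a point $x$ with

$$
\|V_ix-V_ix^*\|\le\zeta/\sqrt m,\quad\forall i. \tag{3.9}
$$

Consider the tree of a tuple with $\|V_ix^*-v_i\|\le\kappa\delta$ for all $i$. Call a cell *good* if $\|Z(x^*)-w\|\le1$. The root is good, since there $\xi(x^*)=x^*/2$ and $\|\pi(x^*)-w\|\le1/2$.

In a cell of depth $k$, we have

$$
\langle Ux-Uy,x-y\rangle=E_k\langle\pi(x)-\pi(y),\xi(x)-\xi(y)\rangle\ge0.
$$

Consequently,

$$
\max\{\|\xi(x)-\xi(y)\|,\|\pi(x)-\pi(y)\|\}\le\|Z(x)-Z(y)\|. \tag{3.10}
$$

Since every $V_i$ satisfies (2.1), we also have

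$$
\|V_ix-V_iy\|^2\le\langle V_ix-V_iy,x-y\rangle\le\tfrac14E_k\|Z(x)-Z(y)\|^2. \tag{3.11}
$$

Finally, the definition of $K$ gives

$$
q^K\le C\sqrt\delta/\zeta\le C/\sqrt\delta. \tag{3.12}
$$

First, we show that all probes are found in a good cell. The mapping

$$
\Phi=U+PP^T/E_k-Pw'
$$

is $(b/2)$-strongly monotone and $\Lambda$-Lipschitz, with $\Lambda=m+bq^{2K}$. It therefore has a zero $\bar x$, and $\|Z(\bar x)-Z(x^*)\|\le2$. By (3.10),

$$
\|\bar x-x^*\|\le2E_k\|P^{-1}\|\le4,
$$

so $\bar x\in5\mathbb B$. Moreover,

$$
\langle\Phi x,x-\bar x\rangle\ge\frac{b}{2\Lambda^2}\|\Phi x\|^2.
$$

Take $\tau=\omega b^2/(2q^K\Lambda^2)$ and $n=\lfloor3d\log(10/\tau)\rfloor+1$. Lemma 2.1 gives a queried point with $\|\Phi x\|\le\omega bq^{-K}$, and this point is a probe. By (3.12) and $\zeta\le\sqrt\delta$, we have $n\le C\log(2/\zeta)$.

In a good cell, the $Z$-coordinates of the probes and of $x^*$ have mutual distances at most $4$. If $k=K$, then (3.11) shows that every probe satisfies (3.9).

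Next, let $k<K$, and write $\xi^*=\xi(x^*)$. We claim that either $x_0$ satisfies (3.9), or step 2 produces $u$ and $c$ with

$$
|\langle u,\xi^*\rangle-c|\le q^{-2}. \tag{3.13}
$$

In case (i), some probe has $Z$-coordinate within $2\omega$ of $Z(x^*)$. By (3.10), the left side of (3.13) is then at most $(\sqrt d+2)\omega=q^{-2}$.

In case (ii), apply Lemma 2.3 to the pairs $(\xi(x),P^{-1}V_ix)$ at $x_0,\dots,x_d,x^*$. Its hypotheses follow from (3.10) and (3.11). Since $\|P\|\le b$, we get

$$
\|V_ix^*-L_i\xi^*\|\le40db/\omega^2,\qquad\|L_i\xi^*-v_i\|\le\Delta.
$$

If all linear parts have norm at most $\Delta/\omega$, then

$$
\|V_ix_0-V_ix^*\|\le4\Delta/\omega+\Delta\le5\Delta/\omega=\delta/\sqrt m\le\zeta/\sqrt m,
$$

which is (3.9). Otherwise (3.7) gives $|\langle u,\xi^*\rangle-c|\le\Delta/s<\omega\le q^{-2}$. This proves the claim.

The coordinate $Z'$ of the children satisfies

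$$
QZ'=qQZ,\qquad\langle u,Z'\rangle=q^2\langle u,\xi\rangle+\langle u,\pi\rangle.
$$

Together with (3.13) and $\|\pi(x^*)-\pi(x_0)\|\le4$, this places $Z'(x^*)$ in the cylinder (3.8). Hence some child is good. By induction on the depth, some probe satisfies (3.9).

It remains to count queries. Each cell has at most $C_0q^{d-1}=q^{d-1+\varepsilon}$ children, so each tree has at most $2q^{K(d-1+\varepsilon)}$ cells. The number of trees and the number of runs per cell depend only on $d,m,\varepsilon$. Each run uses at most $mn$ queries. The bound now follows from (3.12). □

Finally, we prove the lower bounds.

**Theorem 3.10** *Let $0<\delta\le1$ and $0<\zeta\le\sqrt\delta$. There is $c_d>0$ such that*

$$
N_\infty(\delta,\zeta)\ge c_d\Big(\frac{\sqrt\delta}{\zeta}\Big)^{d-1},\qquad N_2(\delta,\zeta)\ge c_d\max\Big\{1,\frac\delta\zeta\Big\}\Big(\frac{\sqrt\delta}{\zeta}\Big)^{d-1}.
$$

*For $m=2$, these bounds hold already for the residuals (2.2) of an equilibrium problem and a variational inclusion with $A=B=0$.*

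*Proof* Put $\delta_0=\delta$ if $p=\infty$, and $\delta_0=\delta/\sqrt2$ if $p=2$. Put $k=\delta_0/8$. Write $x=(y,s)\in\mathbb R^{d-1}\times\mathbb R$.

Let $\psi:H\to\mathbb R$ be $(\sqrt k/2)$-Lipschitz in $y$ and $(1/4)$-Lipschitz in $s$. Define

$$
V_1x=(ky,\ s/2+\psi(x)),\qquad V_2x=(ky,\ s/2-\psi(x)), \tag{3.14}
$$

and let $V_i=0$ for $i>2$.

We check that $V_1$ and $V_2$ are firmly nonexpansive. For an increment $(y',s')$ of the argument, the last component changes by $\theta s'+h$, where $\theta\in[1/4,3/4]$ and $|h|\le\sqrt k\,\|y'\|/2$. The right side of (2.1) minus the left side is

$$
k(1-k)\|y'\|^2+(\theta s'+h)\big((1-\theta)s'-h\big)\ge k(1-k)\|y'\|^2-\frac{h^2}{4\theta(1-\theta)}\ge0.
$$

Put $\varrho(x)=(k^2\|y\|^2+s^2/4)^{1/2}$. Then

$$
r_2^2=2(\varrho^2+\psi^2),\qquad r_\infty^2\ge\varrho^2+\psi^2, \tag{3.15}
$$

with equality in the second relation when $s=0$.

Set $\ell=\delta_0+2\zeta$ and

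$$
\psi_0=\big(\ell^2-\min\{\varrho,\ell/4\}^2\big)^{1/2}.
$$

As a function of $\varrho$, this has Lipschitz constant $1/\sqrt{15}$. Also $\varrho^2+\psi_0^2\ge\ell^2$ everywhere. By (3.15), $r_p(x)>\delta+\zeta$ wherever $\psi(x)=\psi_0(x)$.

Choose a random point $x^*=(y^*,s^*)$ as follows. Let $y^*$ be uniform in the ball of radius $1/2$. If $p=\infty$, let $s^*=0$. If $p=2$, let $s^*$ be independent of $y^*$ and uniform in $[-\delta_0/4,\delta_0/4]$. Then $x^*\in\mathbb B$ and $\varrho(x^*)\le\delta_0/4$. Hence

$$
h^*:=\psi_0(x^*)-\sqrt{\delta_0^2-\varrho(x^*)^2}\quad\text{satisfies}\quad0<h^*\le\frac4{\sqrt{15}}(\ell-\delta_0)\le3\zeta.
$$

Define

$$
\psi(x)=\psi_0(x)-\max\Big\{0,\ h^*-\frac{\sqrt k}4\|y-y^*\|-\frac1{10}|s-s^*|\Big\}.
$$

Its Lipschitz constants are at most $k/\sqrt{15}+\sqrt k/4\le\sqrt k/2$ in $y$, and $1/(2\sqrt{15})+1/10\le1/4$ in $s$. By (3.15), $r_p(x^*)=\delta$. Thus (3.14) is an instance of (P).

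The functions $\psi$ and $\psi_0$ differ only where

$$
\|y-y^*\|<12\zeta/\sqrt k\quad\text{and}\quad|s-s^*|<30\zeta.
$$

A fixed point of $H$ lies in this region with probability at most

$$
\vartheta_\infty=(24\zeta/\sqrt k)^{d-1}\quad\text{or}\quad\vartheta_2=\vartheta_\infty\min\{1,120\zeta/\delta_0\},
$$

according to the value of $p$.

Fix the random choices of an algorithm with budget $N$, and run it on the system defined by $\psi_0$. Its at most $N$ points, including the returned one, do not depend on $x^*$. If none lies in the region above, the run on the system defined by $\psi$ is identical and fails. Averaging over $x^*$ and the random choices gives $N\vartheta_p\ge2/3$. This proves both bounds.

For the last assertion, the triangular form of (3.14) shows that $I-V_1$ and $I-V_2$ are homeomorphisms of $H$. They are firmly nonexpansive, so

$$
M_i=(I-V_i)^{-1}-I
$$

is continuous and monotone, hence maximal monotone. Take

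$$
\Theta(x,x')=\langle M_1x,x'-x\rangle,\qquad\varphi=0,\qquad R=M_2,\qquad\lambda=\mu=1.
$$

Conditions (H1)–(H4) of [1] are immediate, and (H5) holds with $y_x=x$ by monotonicity. The mappings (2.2) are then exactly (3.14). This completes the proof. □

**Remark 3.11** For $0\le\delta\le1$ and $0<\zeta\le1/12$, no deterministic method for obtaining (3.4) improves on (3.3) by more than a constant times the logarithmic factor. For $\zeta\le\delta$, this follows from Theorem 3.10 and Remark 3.6.

For $\delta\le\zeta$, the classical cap argument applies. Compare the projection residuals of $\frac12\mathbb B$ and of

$$
\tfrac12\mathbb B\cap\{x:\langle u,x\rangle\le\tfrac12-3\zeta\},\qquad\|u\|=1.
$$

One query distinguishes them for at most a fraction $O(\zeta^{(d-1)/2})$ of the directions $u$. Yet (3.4) requires the returned set to contain $u/2$ in the first case and to exclude it in the second.

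Thus the exponent for describing the approximate zeros is $(d-1)/2$ at $\delta=0$, as for convex bodies, and it doubles to $d-1$ at every fixed $\delta\in(0,1]$. We have not determined when the logarithmic factors can be removed, or whether Theorem 3.9 holds with $\varepsilon=0$.
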